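# Characterizing efficient identification of codable language classes in terms of succinct 1–1 numberings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma characterized identification in the limit from positive data by computable numberings that are nearly 1–1 and have a discrimination function. This paper gives a characterization of that kind for identification in *polynomial time and data*, by learners that settle on one grammar for each language. It applies to *codable* classes, in which short positive examples can carry arbitrary strings. Every class of regular languages of exponential growth, represented by deterministic automata, is codable.

A codable class is efficiently identifiable exactly when it has a 1–1 numbering with polynomially long indices in which membership, translation into the given grammars and a suitable discrimination function are computable in polynomial time. If polynomial advice is allowed, codability follows from uniform exponential growth, and the discrimination function can be made to leave at most one candidate of each length. Given advice and an upper bound on grammar size, every efficient learner of such a class can be replaced by a prudent and conservative one in a suitable hypothesis space.

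## 1 Introduction

A learner identifies a language in the limit if, on every listing of the language, its conjectures eventually settle on a correct grammar [10]. This definition does not restrict resources. A standard efficient version, going back to Gold [11] and de la Higuera [13], adds two demands. The learner must run in polynomial time. Each target must also have a sample of polynomial size whose presence in the data forces a correct conjecture, whatever other examples accompany it.

Without resource bounds, identifiability can be described without mentioning a learner. Freivalds, Kinber and Wiehagen [8] did this for functions, using a 1–1 numbering and a computable test that leaves finitely many candidates for each target. Jain and Sharma [15] obtained a counterpart for languages, with a numbering that is 1–1 on infinite languages. Jain and Stephan [16] later showed that every identifiable class can be learned in some 1–1 numbering of all r.e. languages. These results explain learning as the testing of candidates in a well-chosen hypothesis space.

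We ask whether efficient learning has the same explanation. There are two obstacles. First, the grammar that [15] assigns to a language is built from its least locking sequence, and a polynomial-time algorithm has no evident way to check either that a sequence is locking or that it is least. Second, a fast test for candidates does not give a fast learner, since there are exponentially many candidates.

Both obstacles can be overcome when positive examples have room to carry information. Call a class *codable* if one polynomial-time decoder can read any prescribed string from some short word of any language in the class. We consider learners that settle on a single grammar for each target. Theorem 1(a) shows that a codable class is identifiable in polynomial time and data exactly when there is a numbering $\psi$, with a finite subset $d(i)$ of the language of each index $i$, such that:

(a) $\psi$ is 1–1, and every target has an index of polynomial length;

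(b) membership, $d$, and a translation into the original grammars that is correct on targets are computable in polynomial time;

(c) if two indices of equal length each accept the other's finite set, then they have the same translation; and

(d) every target $L$ has a subset $T$ of polynomial size such that no index $j$ longer than the index of $L$ both accepts $T$ and has $d(j)\subseteq L$.

This result uses neither advice nor unproved hypotheses.

With polynomial advice on both sides, more is true (Theorem 1(b)). Uniform exponential growth suffices in place of codability, and (c) can be strengthened to say that the two indices are equal. The finitely many candidates of [8, 15] then become at most one candidate of each length up to that of the correct index. The main step replaces the least locking sequence by a canonical list of samples that locks the learner by majority vote.

Theorem 2 treats learners that receive an upper bound on grammar size, again for growing classes and with advice. Here the computable sets $d(i)$ suffice by themselves. This yields a polynomial-time counterpart of Fulk's theorem on prudence [9], with a learner that is also conservative. As an application without advice, efficient identification with a size bound is closed under finite unions for regular languages of exponential growth. These are structural results: the learners read coded candidates from examples and are not proposed for practical use.

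The closest earlier characterization in the efficient setting is de la Higuera's equivalence [13] with the teaching model of Goldman and Mathias [12]. Both sides of that equivalence involve an efficient learner. Condition (c) is a form of the no-clash condition of Kuzmin and Warmuth [22], which Kirkpatrick, Simon and Zilles [18] used to characterize collusion-free teaching when computation is ignored. Condition (d) descends from Angluin's tell-tales [2], and Lange and Zeugmann [23] characterized several kinds of learning by computable finite tell-tales. Coding hypotheses into examples is an old device; see Parekh and Honavar [24]. So is spoiling a hypothesis once it has been refuted; see [15] and Case and Kötzing [5]. Tools from complexity theory are credited where they are used.

Sections 2 and 3 fix notation and the learning model. Section 4 proves the main characterization, and Section 5 treats additional information. Section 6 examines the restrictions in the theorems.

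## 2 Notation

Words and indices are binary strings, ordered first by length and then lexicographically. A language is a set of words. Tuples are coded by an injective map $\langle\cdots\rangle$ that can be computed and inverted in polynomial time. A tuple is at least as long as each of its components.

A finite set $S$ is coded as a sorted list of self-delimiting words, and $\|S\|$ is the length of this code. Thus $\|S\cup S'\|\le\|S\|+\|S'\|$, and no member of $S$ is longer than $\|S\|$. Polynomials used as bounds are strictly increasing and have natural numbers as coefficients.

*Feasible* means computable in polynomial time. *Feasible with advice* means that the algorithm also receives a string of polynomial length that depends only on the input length. We may assume that this string contains the advice for all smaller lengths. Each definition below has a version with advice, in which every algorithm it calls for may use advice.

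A *numbering* $\psi$ consists of a feasible set of indices and languages $W_i^\psi$ such that the relation $x\in W_i^\psi$ is feasible. It is *1–1* if different indices have different languages.

We fix an arbitrary numbering $\varphi$, without advice, as the given representation system. Its indices are called *grammars*, and we write $W_g$ for $W_g^\varphi$. The letter $\mathcal L$ denotes a class of languages that have grammars. The length of a shortest grammar for $L$ is $\mathrm{size}(L)$.

## 3 Preliminaries

A *learner* maps finite sets of words to grammars or to the symbol "?".

**Definition 1** (after [11, 13])

(a) A finite set $S\subseteq W_g$ is a *lock* for $g$ with respect to $\mathbf M$ if $\mathbf M(S')=g$ for all finite $S'$ with $S\subseteq S'\subseteq W_g$.

(b) $\mathcal L\in\mathbf{PTxtEx}$ if there are a feasible learner $\mathbf M$ and a polynomial $p$ such that every $L\in\mathcal L$ has a grammar with a lock $S$ satisfying $\|S\|\le p(\mathrm{size}(L))$.

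The version with advice is denoted $\mathbf{PTxtEx}/\mathrm{poly}$.

Conjectures made before a lock appears need not be consistent with the data. Consistency can be restored whenever $\varphi$ has a grammar for $\{0,1\}^*$.

**Definition 2**

(a) A *decoder* is a feasible map $\pi$ from words to finite sets of strings. A word $x$ *carries* $w$ if $w\in\pi(x)$.

(b) $\mathcal L$ is *codable* if there are a decoder and a polynomial $q$ such that, for every $L\in\mathcal L$ and every string $w$, some word of $L$ of length at most $q(\mathrm{size}(L)+|w|)$ carries $w$.

(c) $\mathcal L$ is *growing* if there is a polynomial $q$ such that, for every $L\in\mathcal L$ and every $r$, the language $L$ has at least $2^r$ words of length at most $q(\mathrm{size}(L)+r)$.

**Lemma 1**

*(a) Let $\varphi$ be the usual numbering of deterministic finite automata. The class of regular languages of exponential growth is codable.*

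*(b) Every growing class is codable with advice.*

PROOF. (a) Take a shortest automaton for $L$, with $s$ states, and consider only states that lie on accepting runs. Suppose each has at most one transition that stays in its strongly connected component. An accepted word is then determined by its length and by the fewer than $s$ positions and letters at which its run changes component. So $L$ would have polynomial growth.

Hence some state has loops labelled $0u$ and $1u'$, each of length at most $s$. The loops $v_0=0u1u'$ and $v_1=1u'0u$ have equal length and begin with $0$ and $1$, respectively. For suitable $\alpha,\beta$ of length at most $s$, all words $\alpha v_{w_1}\cdots v_{w_\ell}\beta$ lie in $L$. Let $\pi(x)$ consist of the strings read from $x$ along finite arithmetic progressions of positions.

(b) Fix $n$ and $\ell$, and put $r=2\ell+n+2$ and $m=q(n+r)$. For $L\in\mathcal L$ of size at most $n$, let $A_L$ consist of the words of $L$ with length between $n+\ell$ and $m$. Then $|A_L|\ge 2^{2\ell+n+1}$.

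Pad words injectively to $m+1$ bits and apply a random affine map $h$ into $\mathrm{GF}(2)^\ell$. The values of $h$ are uniform and pairwise independent. By Chebyshev's inequality, a given $w\in\{0,1\}^\ell$ lies outside $h(A_L)$ with probability at most $2^\ell/|A_L|\le 2^{-\ell-n-1}$. There are fewer than $2^{\ell+n+1}$ pairs $(L,w)$, so some map $h_{n,\ell}$ is onto on every $A_L$.

Let $\pi(x)$ consist of the values $h_{n,\ell}(x)$ for those $n,\ell$ with $n+\ell\le|x|$ for which $x$ is in the domain. The maps involved form advice of length polynomial in $|x|$. ∎

*Remark 1.* The definition in [13] allows different correct grammars on different supersets of the sample. For codable classes this makes no difference if equivalence of grammars is feasible, as it is for deterministic automata. Replace each conjecture by the least equivalent grammar carried by a word of the data, if there is one. Then add to the sample a word carrying the least grammar of the target.

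## 4 A Characterization of PTxtEx

**Definition 3** A *discrimination function* for $\psi$ is a feasible map that assigns to each index $i$ a finite set $d(i)\subseteq W_i^\psi$.

(a) Indices $i$ and $j$ *clash* if $d(i)\subseteq W_j^\psi$ and $d(j)\subseteq W_i^\psi$.

(b) An index $j$ *passes* the test $(T,L)$ if $d(j)\subseteq L$ and $T\subseteq W_j^\psi$.

**Definition 4** A numbering $\psi$ is *feasibly subdiscrete* for $\mathcal L$ if there are a discrimination function $d$, a feasible map $c$ from indices to grammars, and a polynomial $p$ with the following properties.

1. $\psi$ is 1–1.
2. If $|i|=|j|$ and $i,j$ clash, then $c(i)=c(j)$.
3. For every $L\in\mathcal L$ there are an index $i$ and a finite set $T\subseteq L$ such that:

   3a. $W_i^\psi=W_{c(i)}=L$, and $|i|,\|T\|\le p(\mathrm{size}(L))$;

   3b. no index longer than $i$ passes $(T,L)$.

It is *strictly* feasibly subdiscrete if clause 2 holds with the conclusion $i=j$.

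The set $T$ plays the part of $L\cap N_{n_L}$ in [15]. It is not required to be computable from $i$. The next lemma, a variant of the halving argument for tournaments used by Ko [20], shows how few candidates need remain.

**Lemma 2** *Let $d$ be a discrimination function, and label the indices of length $\ell$ so that clashing indices have equal labels. For every language $L$ there is a set $T\subseteq L$, a union of at most $4\ell+2$ sets $d(j)$ with $|j|=\ell$, such that all indices of length $\ell$ that pass $(T,L)$ have the same label.*

PROOF. Start with $T=\emptyset$. A *conflict* is an ordered pair of indices of length $\ell$ that pass $(T,L)$ and have different labels. Say that a conflict $(i,i')$ *removes* a conflict $(j,j')$ if
$$d(i)\cup d(i')\not\subseteq W_j^\psi\cap W_{j'}^\psi .$$
Of any two conflicts, equal or not, one removes the other. Otherwise $i$ and $i'$ would both clash with $j$ and so have the same label.

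Hence some conflict $(i,i')$ removes at least half of all conflicts. Add $d(i)\cup d(i')$ to $T$ and repeat. There are at most $2^{2\ell}$ conflicts initially, so none remains after $2\ell+1$ rounds. ∎

In a strictly feasibly subdiscrete numbering we may label each index by itself and apply the lemma for every $\ell\le|i|$. The set $T$ in clause 3 can therefore be chosen, still of polynomial size, so that at most $|i|+1$ indices pass. The correct index is the longest of them.

**Theorem 1**

*(a) A codable class belongs to $\mathbf{PTxtEx}$ if and only if it has a feasibly subdiscrete numbering.*

*(b) A growing class belongs to $\mathbf{PTxtEx}/\mathrm{poly}$ if and only if it has a strictly feasibly subdiscrete numbering with advice.*

Here is the idea of the construction. An index will consist of a grammar and a claim that certain samples lock the learner on that grammar. We cannot verify the claim, but we can verify an objection to it. The language of the index omits every word that carries an objection. A correct claim therefore loses no words, while a competing claim loses a word of the target. For part (b), a single correct claim must also supply an objection to every other claim for the same grammar.

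We set this up in a form that also serves Section 5. Fix a feasible function $\mathbf M(1^n,S)$, written $\mathbf M_n(S)$, and a polynomial $k$. All algorithms concerning level $n$ receive $1^n$ as part of their input.

**Definition 5** Let $g$ be a grammar with $|g|\le k(n)$.

(a) An *$n$-key* for $g$ is a finite set $S\subseteq W_g$ with $\|S\|\le k(n)$. An *$n$-panel* for $g$ is a nonempty list $(S_1,\dots,S_r)$ of such keys.

(b) An $n$-key $S'$ for $g$ *defeats* the panel if $\mathbf M_n(S_t\cup S')=g$ for at most $r/2$ values of $t$. The panel is *sound* if no $n$-key for $g$ defeats it.

(c) The grammar $g$ is *$n$-stable* if it has a sound $n$-panel with one member.

In particular, $g$ is $n$-stable if it has a lock $S$ with respect to $\mathbf M_n$ such that $\|S\|\le k(n)$.

The next lemma combines the algorithm for succinct games of Fortnow, Impagliazzo, Kabanets and Umans [7] (see also Cai [4]) with Krentel's representation of oracle computations as maxima [21].

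**Lemma 3** *There is a relation "$\tau$ is an $n$-certificate for $g$", together with a map assigning an $n$-panel for $g$ to each such pair $(g,\tau)$, with the following properties.*

*(a) The relation and the map are feasible with advice.*

*(b) All $n$-certificates have the same length, which is polynomial in $n$.*

*(c) Every $n$-stable grammar has an $n$-certificate, and the panel of its greatest $n$-certificate is sound.*

*This remains true if $\mathbf M$ uses advice.*

PROOF. We use uniform generation with an NP oracle [3] (see also [17]). There is a probabilistic polynomial-time algorithm with a SAT oracle which, given a satisfiable circuit and $1^t$, fails with probability at most $2^{-t}$ and otherwise returns a uniformly distributed satisfying assignment.

Let $g$ be $n$-stable. Write its keys as strings of $m=k(n)+1$ bits, and say that $S$ *beats* $S'$ if $\mathbf M_n(S\cup S')=g$. Put $r=6m$ and $s=3(m+r)$. For $t=1,\dots,r$, do the following.

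1. Give each key $S'$ the weight $2^e$, where $e$ counts those among $S_1,\dots,S_{t-1}$ that do not beat it.
2. Draw $s$ keys independently, with probabilities proportional to their weights. This amounts to uniform sampling of pairs $(S',z)$ with $0\le z<2^e$.
3. Use the oracle to find a key $S_t$ that beats all the drawn keys. One exists because $g$ is $n$-stable.

Call a key *poor* in a round if the keys it does not beat have more than a quarter of the total weight. A fixed poor key beats all the drawn keys with probability at most $(3/4)^s<2^{-m-r}$. So the probability that a poor key is ever selected is at most $r2^{-r}<1/4$. We also make the probability of any sampling failure at most $1/4$.

With probability at least $1/2$, then, each round multiplies the total weight by at most $5/4$. The final weight is at most
$$2^m(5/4)^{6m}<2^{3m}=2^{r/2}.$$
Every key is therefore beaten by more than half of $S_1,\dots,S_r$, and the panel is sound.

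Soundness can be checked with one oracle query. Run the procedure $m$ times and take the first sound panel. This fails with probability at most $2^{-m}$, and there are fewer than $2^m$ grammars to consider. Following Adleman [1], fix as advice a random string that succeeds for all $n$-stable grammars.

We now have a deterministic oracle algorithm $A$. By clocking and padding, assume that on every sequence of answers it asks exactly $z$ queries, each about a circuit with $z$ inputs, where $z$ is a polynomial in $n$.

A *transcript* for $g$ is a string $b_1w_1\cdots b_zw_z$, with $b_t\in\{0,1\}$ and $|w_t|=z$, that meets the following condition when $A$ is run with answers $b_1,\dots,b_z$. If $b_t=1$, then $w_t$ satisfies the $t$-th query, and if $b_t=0$, then $w_t=0^z$. An *$n$-certificate* is a transcript on which $A$ outputs an $n$-panel for $g$. Properties (a) and (b) are immediate.

All answers in the greatest transcript are correct. Indeed, a first wrong answer would be a $0$ for a satisfiable query. Replacing it by $1$ and a satisfying assignment, and continuing with zeros, would give a greater transcript. So for $n$-stable $g$ the greatest transcript is a certificate, and its panel is sound. ∎

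We use two kinds of certificates.

- *Plain certificates.* An $n$-certificate for $g$ is just an $n$-key, and its panel has that key as its only member. The *chosen* certificate of an $n$-stable grammar is the least one whose panel is sound. No advice is involved.
- *Ordered certificates.* These are the certificates of Lemma 3. The *chosen* certificate of an $n$-stable grammar is the greatest one.

Fix either kind, and fix a decoder for $\mathcal L$. Choose a polynomial $\mu\ge k$ so large that every $L\in\mathcal L$ of size at most $k(n)$ has, for each of the following strings, a word of length at most $\mu(n)$ that carries it:

- the code of a finite set $S$ with $\|S\|\le k(n)$;
- a pair $\langle g,\tau\rangle$, where $|g|\le k(n)$ and $\tau$ is an $n$-certificate for $g$.

**Definition of level $n$**

An *$n$-triple* is a triple $i=(g,\tau,x)$ such that $|g|\le k(n)$, $\tau$ is an $n$-certificate for $g$, and $x$ is a word of length at most $\mu(n)$ that carries $\langle g,\tau\rangle$. Code $n$-triples by strings of length exactly $\lambda(n)$, for a suitable polynomial $\lambda$. Let $c(i)=g$, and let $d(i)$ be the union of $\{x\}$ and the members of the panel of $(g,\tau)$.

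A word $y$ *objects* to $i$ in the following cases.

- (O1) It carries an $n$-key for $g$ that defeats the panel of $(g,\tau)$.
- (O2) It carries $\langle g',\tau'\rangle$, where $\tau'$ is an $n$-certificate for $g'$, and some member of the panel of $(g',\tau')$ is an $n$-key for $g$ that defeats the panel of $(g,\tau)$.

For ordered certificates there are two further cases.

- (O3) It carries $\langle g,\tau'\rangle$, where $\tau'>\tau$ is an $n$-certificate for $g$.
- (O4) It carries $\langle g,\tau\rangle$, and $y<x$.

Let $B_i$ be the set of words of $W_g$ that do not object to $i$. Let $I_n$ be the set of $n$-triples $i$ with $d(i)\subseteq B_i$.

**End of definition of level $n$**

The maps $c,d$ and the relations $i\in I_n$ and $y\in B_i$ are feasible, given any advice used by $\mathbf M$, the decoder and the certificates.

For $n$-stable $g$, the *chosen $n$-triple* of $g$ is $(g,\tau,x)$, where $\tau$ is the chosen certificate and $x$ is the least word of $W_g$ carrying $\langle g,\tau\rangle$. It is defined provided such a word exists and has length at most $\mu(n)$.

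**Lemma 4**

*(a) If $g$ is $n$-stable and $W_g\in\mathcal L$, then its chosen $n$-triple is defined. Every chosen $n$-triple $i$ lies in $I_n$ and satisfies $B_i=W_{c(i)}$.*

*(b) Let $i,j\in I_n$, with $d(i)\subseteq B_j$ and $d(j)\subseteq B_i$. Then $c(i)=c(j)$. If the certificates are ordered, then $i=j$.*

PROOF. (a) The first statement follows from the choice of $\mu$. The panel of a chosen triple is sound, which rules out (O1) and (O2). With ordered certificates, the maximality of $\tau$ rules out (O3), and the minimality of $x$ rules out (O4) for words of $W_g$. Thus $B_i=W_g\supseteq d(i)$.

(b) Let $i=(g,\tau,x)$ and $j=(g',\tau',x')$, with panels $(S_t)$ and $(S'_u)$. Each $S'_u$ lies in $B_i\subseteq W_g$, so it is an $n$-key for $g$. The word $x'$ carries $\langle g',\tau'\rangle$ and lies in $B_i$. By (O2), no $S'_u$ defeats the panel $(S_t)$. Hence
$$\mathbf M_n(S_t\cup S'_u)=g$$
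for more than half of all pairs $(t,u)$. By symmetry, the value is $g'$ for more than half of the pairs. So $g=g'$.

With ordered certificates, (O3) applied in both directions now gives $\tau=\tau'$. Then (O4) applied in both directions gives $x=x'$. ∎

PROOF OF THEOREM 1. We treat the two parts together. In part (b), all algorithms may use advice, and Lemma 1(b) supplies the decoder.

Suppose first that $\mathbf M$ and $p$ witness Definition 1 for $\mathcal L$. Put $\mathbf M_n=\mathbf M$ and $k(n)=p(n)+n$. Construct the levels with plain certificates for part (a) and with ordered certificates for part (b). The indices of $\psi$ are the $i\in I_n$ with $|c(i)|=n$, for all $n$.

Call such an index *genuine* if $c(i)$ has a lock $S$ with $\|S\|\le k(n)$ and $i$ is the chosen $n$-triple of $c(i)$. There is a search that halts on $i$ exactly when $i$ is not genuine. Indeed, whether $i$ is a chosen triple can be decided by finite search. The lock fails to exist exactly when each of the finitely many $n$-keys has a finite superset within $W_{c(i)}$ on which $\mathbf M$ does not output $c(i)$. The first $t$ steps of this search can be simulated feasibly from $i$ and $1^t$.

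**Definition of $W_i^\psi$, for an index $i\in I_n$**

1. Suppose $y=\langle i,j,1^t\rangle$, where $j\ne i$ is an index, $t>\mu(n)$, and the search on $i$ halts within $t$ steps. Then $y\in W_i^\psi$ if and only if $y\notin B_j$.
2. For every other word $y$, let $y\in W_i^\psi$ if and only if $y\in B_i$.

**End of definition of $W_i^\psi$**

Membership is feasible, and $W_i^\psi$ agrees with $B_i$ on words of length at most $\mu(n)$. No word of $d(j)$, for $j\in I_n$, is longer than that. So $d$ is a discrimination function. Indices of equal length belong to the same level, so Lemma 4(b) gives clause 2 of Definition 4, in its strict form for part (b).

**Claim 1** *$\psi$ is 1–1.*

PROOF. Let $i\ne j$. Suppose one of them, say $i$, is not genuine. For large $t$, the word $y=\langle i,j,1^t\rangle$ falls under step 1 for $i$ and under step 2 for $j$. It therefore lies in exactly one of $W_i^\psi$ and $W_j^\psi$.

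Now suppose both are genuine. Then $c(i)\ne c(j)$, because a grammar $g$ has at most one chosen $|g|$-triple. By Lemma 4(a), $W_i^\psi=W_{c(i)}$ and $W_j^\psi=W_{c(j)}$. Let $S$ and $S'$ be locks for the two grammars. If the languages were equal, then $\mathbf M(S\cup S')$ would equal both $c(i)$ and $c(j)$. □

**Claim 2** *Clause 3 of Definition 4 holds.*

PROOF. Let $L\in\mathcal L$. Take a grammar $g$ for $L$ with a lock $S$ such that $\|S\|\le p(\mathrm{size}(L))$, and put $n=|g|$. Since $g=\mathbf M(S)$, the number $n$ is polynomially bounded in $\mathrm{size}(L)$. Since $n\ge\mathrm{size}(L)$, we have $\|S\|\le k(n)$. By Lemma 4(a), the chosen $n$-triple $i$ of $g$ is a genuine index, and $W_i^\psi=W_{c(i)}=L$.

Take $y\in L$ of length at most $\mu(n)$ that carries $S$, and put $T=S\cup\{y\}$. Clause 3a holds.

Suppose that an index $j\in I_{n'}$ with $n'>n$ passes $(T,L)$. Its grammar $g'=c(j)$ has length $n'$, so $g'\neq g$. The words of $T$ have length at most $\mu(n')$, so $T\subseteq B_j\subseteq W_{g'}$. In particular, $S$ is an $n'$-key for $g'$.

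Each member $S'$ of the panel of $j$ lies in $d(j)\subseteq L$, so $\mathbf M(S'\cup S)=g\ne g'$. Thus $S$ defeats that panel, and $y$ objects to $j$ by (O1). This contradicts $y\in B_j$. □

This proves one direction. For the other, let $\psi,d,c$ be as in Definition 4.

**Definition of $\mathbf M'(S)$**

1. List the indices $j$ that are carried by a word of $S$ and satisfy $d(j)\subseteq S\subseteq W_j^\psi$.
2. If the list is empty, output "?". Otherwise output $c(j)$ for the greatest listed $j$.

**End of definition of $\mathbf M'$**

**Claim 3** *$\mathbf M'$ witnesses Definition 1 for $\mathcal L$.*

PROOF. The learner is feasible. Given $L\in\mathcal L$, take $i$ and $T$ from clause 3, and take a shortest word $x\in L$ that carries $i$. The set $S_L=T\cup d(i)\cup\{x\}$ has size polynomial in $\mathrm{size}(L)$.

Let $S$ be finite with $S_L\subseteq S\subseteq L$. Then $i$ is listed. Every listed index passes $(T,L)$, so none is longer than $i$. Any two listed indices clash, so every listed $j$ of length $|i|$ has $c(j)=c(i)$. Hence $\mathbf M'(S)=c(i)$. □

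The proof of Theorem 1 is complete. ∎

## 5 A Characterization of PTxtEx with Additional Information

### 5.1 Identification with Additional Information

Jain and Sharma [14, 15] studied learners that receive an upper bound on a grammar for the target. In the efficient version, time and data may depend polynomially on a bound $b$ for its length.

**Definition 6** $\mathcal L\in\mathbf{PTxtBex}$ if there are a feasible function $\mathbf M(1^b,S)=\mathbf M_b(S)$ and a polynomial $p$ with the following property. Whenever $L\in\mathcal L$ and $\mathrm{size}(L)\le b$, some grammar for $L$ has a lock $S$ with respect to $\mathbf M_b$ such that $\|S\|\le p(b)$.

The bound adds power, as a version of Gold's example [10] shows. Let $\varphi$ number the deterministic automata, and put
$$L_n=\{1^r0w : r\le n,\ w\in\{0,1\}^*\},\qquad L_\infty=\bigcup_nL_n .$$
Given $b$, find the largest $r$ such that a word beginning with $1^r0$ has appeared. Conjecture $L_r$ if $r<b$, and $L_\infty$ otherwise. This puts the class in $\mathbf{PTxtBex}$. Without the bound no learner succeeds, since any lock for $L_\infty$ lies within some $L_n$.

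### 5.2 Characterization of PTxtBex

**Definition 7** A sequence of numberings $\psi^0,\psi^1,\dots$ is *feasibly discrete* for $\mathcal L$ if there are discrimination functions $d_b$, maps $c_b$ from indices to grammars, and a polynomial $p$ such that:

1. the index sets, the membership relations, $d_b$ and $c_b$ are feasible with $1^b$ as an additional input;
2. no two distinct indices of $\psi^b$ clash;
3. every $L\in\mathcal L$ of size at most $b$ has an index $i$ with $|i|\le p(b)$ and $W_i^{\psi^b}=W_{c_b(i)}=L$.

By clause 2, each $\psi^b$ is 1–1.

**Theorem 2** *A growing class belongs to $\mathbf{PTxtBex}/\mathrm{poly}$ if and only if it has a feasibly discrete sequence of numberings with advice.*

*In that case the sequence can be chosen together with learners $\mathbf N_b$, feasible with advice given $1^b$, such that for every finite $S$ and every index $i$ of $\psi^b$,*
$$\mathbf N_b(S)=i\iff d_b(i)\subseteq S\subseteq W_i^{\psi^b}.$$
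*On all other inputs $\mathbf N_b$ outputs "?".*

Thus $\mathbf N_b$ identifies every language of $\psi^b$, from a sample computable from its index. It is *prudent*, since it identifies every language it conjectures. It is *conservative*, since it gives up a conjecture only when the data contradict it.

PROOF. Let $\mathbf M$ and $p$ witness Definition 6. Choose a polynomial $k\ge p$ such that $k(b)$ bounds the length of $\mathbf M_b(S)$ whenever $\|S\|\le p(b)$. Construct the levels with ordered certificates and the decoder of Lemma 1(b). Let $\psi^b$ have index set $I_b$ and languages $B_i$, with the maps $d$ and $c$ of that level.

Clause 1 holds by construction, and Lemma 4(b) gives clause 2. Every $L\in\mathcal L$ of size at most $b$ has a $b$-stable grammar, so Lemma 4(a) gives clause 3.

On input $S$, the learner $\mathbf N_b$ forms all triples $(g,\tau,x)$ in which $x\in S$ carries $\langle g,\tau\rangle$. Among them it looks for an $i\in I_b$ with $d(i)\subseteq S\subseteq B_i$. Every index with this property is formed, because its third component belongs to $d(i)$. There is at most one such index, because any two would clash.

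Conversely, suppose a feasibly discrete sequence is given. Run the learner $\mathbf M'$ of Section 4 with $\psi^b,d_b,c_b$. For $L$ and $i$ as in clause 3, take a shortest $x\in L$ that carries $i$. On every finite $S$ with $d_b(i)\cup\{x\}\subseteq S\subseteq L$, the only listed index is $i$. So this set is a lock for $c_b(i)$, of size polynomial in $b$. ∎

The levels also give a closure property, for which plain certificates suffice.

**Theorem 3** *Suppose a feasible algorithm, given grammars $g$ and $g'$, either returns a word of $W_g-W_{g'}$ or correctly reports that there is none. If $\mathcal L_1$ and $\mathcal L_2$ are codable and belong to $\mathbf{PTxtBex}$, then so does $\mathcal L_1\cup\mathcal L_2$. In particular, this holds for classes of regular languages of exponential growth, represented by deterministic automata.*

PROOF. Combining the two decoders shows that the union is codable. For each $e\in\{1,2\}$, construct level $b$ from the learner of $\mathcal L_e$, with plain certificates and with $k$ chosen as in Theorem 2.

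On input $S$, form triples as $\mathbf N_b$ does, and collect the indices $j$ of the $e$-th construction with $d(j)\subseteq S\subseteq B_j$. By Lemma 4(b) they share one grammar $g_e$, which is undefined if there are none. If only one of $g_1,g_2$ is defined, output it. If both are, output $g_2$ when $W_{g_2}\subseteq W_{g_1}$, and $g_1$ otherwise. If neither is, output "?".

Let $L\in\mathcal L_e$ have size at most $b$. Build a sample in three steps.

1. Include $d(i)$, where $i$ is a chosen triple for $L$ in the $e$-th construction.
2. Apply Lemma 2 to the other construction, with labels $c(j)$, and include the resulting set $T$.
3. If some index of the other construction passes $(T,L)$, let $g'$ be the common label of those indices. Include a shortest word of $L-W_{g'}$, if there is one.

The sample has size polynomial in $b$. On each of its finite supersets within $L$, the grammar $g_e$ generates $L$. The other grammar is either undefined or equal to $g'$, and in the latter case $L\subseteq W_{g'}$. So the output is a grammar for $L$. Remark 1, which applies equally with a size bound, makes the output constant. ∎

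The bound is essential here. The example of Section 5.1 is the union of two classes in $\mathbf{PTxtEx}$.

## 6 Limits of the Characterizations

Codability cannot simply be omitted from Theorem 1(a) if injective one-way functions exist. Let $f$ be feasible and injective, with $|f(g)|\ge|g|$, and put $W_g=\{f(g)\}$. With $d(g)=W_g$, the numbering $\varphi$ is strictly feasibly subdiscrete for its own class of languages. A feasible learner for that class inverts $f$.

Next we show that the set $T$ in Theorem 1(b) cannot always be taken to be $d(i)$. A related phenomenon, for a fixed representation and without advice, appears in [6]. For a word $a$, put $\hat a=1^{|a|}0a$, and let $U_a$ be the set of words beginning with $\hat a$.

**Proposition 1** *There are a numbering $\varphi$ and a codable, growing class $\mathcal L\in\mathbf{PTxtEx}$ such that no strictly feasibly subdiscrete numbering for $\mathcal L$, even with advice, satisfies clause 3 with $T=d(i)$ for all $L\in\mathcal L$.*

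PROOF. A *description* consists of numbers $\ell,\rho$ and circuits for an index test, a membership test and a map $d$, on indices of length at most $\ell$ and words of length at most $\rho$.

Given a description and $a\in\{0,1\}^n$, consider the indices $j$ such that $d(j)\subseteq U_a$ and $j$ accepts all words of $U_a$ of length at most $\rho$. If there is a unique longest such $j$, let
$$Z(a)=\{z\in\{0,1\}^n:\hat az\in d(j)\}.$$
Otherwise let $Z(a)=\emptyset$.

The description *covers* $f:\{0,1\}^n\to\{0,1\}^n$ if $f(a)\in Z(a)$ and $|Z(a)|\le2^{n-1}$ for all $a$. One description covers at most a fraction $2^{-2^n}$ of these functions. So for each $n\ge1$ there is a least function $f_n$ covered by no description of length less than $2^n$. Fix an algorithm that computes its table, and let $t(n)\ge2^n$ be the running time.

For $|a|=n\ge1$, put $U'_a=U_a-\{\hat af_n(a)\}$. Let $\varphi$ have just the grammars $0a$ for $U_a$ and $1\langle a,1^{t(n)}\rangle$ for $U'_a$. Let $\mathcal L$ consist of these languages. It is growing, and it is codable by the decoder that lists suffixes.

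On a nonempty $S\subseteq U_a$, the learner runs the computation of $f_n$ for $\|S\|$ steps. It conjectures $U'_a$ if the computation halts and $\hat af_n(a)\notin S$. Otherwise it conjectures $U_a$. The sets $\{\hat af_n(a)\}$ and $\{\hat a0^{n+t(n)}\}$ are locks for $U_a$ and $U'_a$, respectively. Hence $\mathcal L\in\mathbf{PTxtEx}$.

Suppose $\psi,d,c,p$ were as excluded in the statement. Let $i$ and $i'$ be the indices of $U_a$ and $U'_a$. Since $|c(i')|\ge2^n$, we have $|i'|>|i|$ for large $n$. Since $d(i')\subseteq U_a$, clause 3b gives $d(i)\not\subseteq U'_a$. That is, $\hat af_n(a)\in d(i)$.

Take the description of $\psi$ in which $\ell=p(n+1)$ and $\rho$ is a polynomial bound on the words of $d(j)$ for $|j|\le\ell$. The index $i$ is among those considered in the definition of $Z(a)$, and all of them clash with $i$. By clause 3b and strictness, $i$ is the unique longest one. Thus $f_n(a)\in Z(a)$ for every $a$. Both the length of the description and $|Z(a)|$ are polynomially bounded in $n$. For large $n$ this contradicts the choice of $f_n$. ∎

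We have not removed the advice from Theorem 1(b) or Theorem 2. When the learner and the decoder use no advice, it enters only through Lemma 3. There it can be removed under a standard hypothesis.

Specifically, suppose some language in $\mathrm{DTIME}(2^{O(n)})$ needs SAT-oracle circuits of size $2^{\Omega(n)}$ at all large lengths. Klivans and van Melkebeek [19] show that one can then list, in time polynomial in $s$, strings that hit every SAT-oracle circuit of size $s$ accepting at least half of its inputs. Trying these strings in turn replaces the fixed random string in Lemma 3.

An unconditional removal from Theorem 2 would prove an inclusion that, to our knowledge, is open.

**Proposition 2** *Suppose that, for every $\varphi$, each codable class in $\mathbf{PTxtBex}$ has a feasibly discrete sequence without advice. Then $\mathrm S_2^p\subseteq\mathrm{UP}^{\mathrm{NP}}$.*

PROOF. Let $A\in\mathrm S_2^p$. By definition there is a feasible predicate $R(a,u,v)$, with $u,v$ of a fixed length polynomial in $|a|$, such that
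$$a\in A\Rightarrow\exists u\forall v\,R(a,u,v),\qquad a\notin A\Rightarrow\exists v\forall u\,\neg R(a,u,v).$$
Let $A$ be decidable in time $2^{h(|a|)}$, where $h$ is a polynomial. For a bit $e$, let the grammar $ea$ generate $U_a$ if $e=A(a)$. Otherwise let it generate only the words of $U_a$ shorter than $2^{h(|a|)}$. Membership is feasible, and the class of all $U_a$ is codable.

On a nonempty $S\subseteq U_a$, let $V$ be the set of strings $u$ of the fixed length with $\hat au\in S$. Output $1a$ if some $u\in V$ satisfies $R(a,u,v)$ for all $v\in V$, and output $0a$ otherwise. A single word containing the witness in the applicable implication above is a lock. So the class belongs to $\mathbf{PTxtBex}$.

Take a feasibly discrete sequence without advice. Put $b=|a|+1$, and let $\rho$ be a polynomial bound on the words of $d_b(j)$ for $|j|\le p(b)$. Guess an index $j$ with $|j|\le p(b)$ and $d_b(j)\subseteq U_a$. Check with one NP query that $j$ accepts all words of $U_a$ of length at most $\rho$.

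The index of $U_a$ survives this check. Any other survivor would clash with it, so exactly one guess survives. Accept if $c_b(j)=1a$. ∎

## 7 Summary

For codable classes, without advice,
$$\mathcal L\in\mathbf{PTxtEx}\iff\mathcal L\text{ has a feasibly subdiscrete numbering.}$$
For growing classes, with advice on both sides,
$$\mathcal L\in\mathbf{PTxtEx}/\mathrm{poly}\iff\mathcal L\text{ has a strictly feasibly subdiscrete numbering,}$$
$$\mathcal L\in\mathbf{PTxtBex}/\mathrm{poly}\iff\mathcal L\text{ has a feasibly discrete sequence of numberings.}$$
All these numberings are 1–1, and the indices of the targets have polynomial length.

Two questions remain. One is whether the strict and discrete forms hold for codable classes without advice. The other is whether a similar characterization covers learners that may keep changing between equivalent grammars when equivalence is not feasible.

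## References

[1] L. Adleman. Two theorems on random polynomial time. In *Proceedings of the 19th Symposium on Foundations of Computer Science*, 1978.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[3] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163:510–526, 2000.

[4] J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences*, 73:25–35, 2007.

[5] J. Case and T. Kötzing. Strongly non-U-shaped language learning results by general techniques. *Information and Computation*, 251:1–15, 2016.

[6] D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. arXiv:2112.14252.

[7] L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. *Computational Complexity*, 17:353–376, 2008.

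[8] R. Freivalds, E. B. Kinber, and R. Wiehagen. Connections between identifying functionals, standardizing operations, and computable numberings. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 30:145–164, 1984.

[9] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[10] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[11] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[12] S. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52:255–267, 1996.

[13] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[14] S. Jain and A. Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102:118–166, 1993.

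[15] S. Jain and A. Sharma. Characterizing language identification in terms of computable numberings. *Annals of Pure and Applied Logic*, 84:51–72, 1997.

[16] S. Jain and F. Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.

[17] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[18] D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *Proceedings of the 30th International Conference on Algorithmic Learning Theory*, 2019.

[19] A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing*, 31:1501–1526, 2002.

[20] K.-I. Ko. On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences*, 26:209–221, 1983.

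[21] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36:490–509, 1988.

[22] D. Kuzmin and M. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

[23] S. Lange and T. Zeugmann. Types of monotonic language learning and their characterization. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*, pages 377–390, 1992.

[24] R. Parekh and V. Honavar. On the relationship between models for learning in helpful environments. In *Proceedings of the Fifth International Colloquium on Grammatical Inference*, 2000.
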